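# Switching Costs and a Duplicated Arm: A Short Proof of the Banks–Sundaram Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Banks and Sundaram proved that discounted Bandit problems with switching costs admit no optimal index, even when all switches cost the same non-zero amount. We give a short proof, valid for every discount factor in (0,1) and every positive switching cost. It uses two deterministic arms and a copy of one of them. The copy makes it profitable to leave the arm in use, yet it changes no index. No index or value function has to be computed. A variant of the example covers negative costs.

**Keywords:** Bandit problems, switching costs, Gittins index, index strategies.

## 1 Introduction

Gittins and Jones (1974) showed that a geometrically discounted Bandit problem with independent arms can be solved one arm at a time. Each arm receives a number computed from its own characteristics, and it is optimal always to play an arm whose number is largest. Banks and Sundaram (1993, 1994) showed that no such rule exists once switching is costly. This is so even if the number may depend on whether the arm is in use, and even if the cost of a switch is a non-zero constant fixed in advance.

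This note gives a shorter proof of their theorem. The original argument works by calibration.[^1] For a fixed cost, it compares uncertain arms with constant ones, extracts three formulas that an optimal index would have to obey, and refutes them in a further problem, using numbers chosen for a discount factor and a cost of 1/2. Li and Liu (2021, Appendix D) adapt this method to an undiscounted model. The proof below needs no calibration and no uncertainty, and it treats all discount factors in (0,1) and all positive costs together.

The idea is that two errands can share one trip home. A decision-maker on a safe arm may leave it to collect a one-time prize on another arm, but must then pay to return. We choose the prize so that one prize does not justify the trip, while two do. An index ranks the safe arm against a prize arm in the same way however many prize arms there are, so it errs in one of the two cases.

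The ingredients have precedents. Banks and Sundaram themselves identify the cost of returning to an abandoned arm as the source of the difficulty. In generalizations of the Pandora's Box problem, Olszewski and Weber (2015) use deterministic prizes to refute a reservation-value rule. Closest in logic is Choi (2026, proof of Theorem 3). In an undiscounted search model without switching costs, he observes that index rules fail if two options are worth inspecting together although neither is worth inspecting alone. Our contribution is an example in which a constant switching cost creates such a complementarity between identical, independent arms. We do not know of an earlier appearance of this example.

Section 2 gives the definitions, and Section 3 the proof. Section 4, on which that proof does not depend, adapts the example to problems that begin with no arm in use, to arms with learning, to two-armed problems, and to negative costs.

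## 2 Bandit Problems

### 2.1 The Framework

A Bandit problem has finitely many arms and a discount factor $\rho\in[0,1)$. Arm $i$ has a state space $X_i$, a bounded reward function $r_i$, and transition probabilities $Q_i$. In each period $t=0,1,2,\ldots$ the decision-maker plays one arm. Playing arm $i$ in state $x_i$ yields $r_i(x_i)$ and moves that arm to a state drawn from $Q_i(\cdot\,|\,x_i)$. The other arms do not move.

### 2.2 Switching Costs

The arm played in the preceding period is *in use*. Each arm has an entry cost $c_i$ and an exit cost $d_i$, and a switch from $i$ to $j\neq i$ costs $d_i+c_j$. We write $F_i=(X_i,r_i,Q_i,c_i,d_i)$. In a problem with *constant cost* $c$, all arms carry one fixed pair of costs whose sum is $c$. Only the sum will matter.

A period's *payoff* is its reward less any switching cost. The *worth* of a strategy is the expected discounted sum of its payoffs, and a strategy of maximal worth is *optimal*.

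A problem may begin with a designated arm in use, as the problems in Banks and Sundaram's proof do, or with none. In the second case a common entry cost in period 0 affects all strategies equally, so it may be charged or ignored. Section 4.1 shows that non-existence persists when only the second kind of start is allowed.

### 2.3 Indices

**Definition.** An *index* is a real-valued function $\lambda(x_i,F_i,s_i)$, where $s_i=1$ if arm $i$ is in use and $s_i=0$ otherwise. An *index strategy* for $\lambda$ is any strategy that always plays an arm of largest index. The index is *optimal* on a class of problems if its index strategies are optimal in every problem of the class.

This is Banks and Sundaram's notion. The Gittins–Jones theorem, which our proofs do not use, provides an optimal index for each $\rho$ on the class of problems in which switching is free.

## 3 The Impossibility of an Optimal Index

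**Theorem (Banks and Sundaram).** *Fix $\rho\in(0,1)$ and $c>0$. No index is optimal on the class of Bandit problems with discount factor $\rho$ and constant cost $c$. In particular, none is optimal on the class of all Bandit problems with switching costs.*

Consider two deterministic arms, whose successive plays yield the rewards

$$
A:\quad 0,\ 0,\ 0,\ \ldots \qquad\qquad B:\quad c+\rho^2c,\ -c,\ -c,\ \ldots
$$

Thus $A$ has one state, and $B$ has two, *fresh* and *spent*. A switch to a fresh $B$ has payoff $\rho^2c$.

Let $\lambda$ be any index. Write $\lambda(A,1)$ for its value on $A$ when in use, and $\lambda(B,0)$ for its value on a fresh $B$ not in use. Both problems below begin with $A$ in use and each copy of $B$ fresh.

**Claim 1.** *If $\lambda(B,0)>\lambda(A,1)$, then $\lambda$ is not optimal in the problem with arms $A,B$.*

**Proof:** An index strategy switches to $B$ in period 0. Its payoff in period 1 is $-c$, whether it stays or returns, and no later payoff is positive. Its worth is therefore at most

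$$\rho^2c-\rho c<0.$$

Staying on $A$ forever is worth 0. ◇

**Claim 2.** *If $\lambda(B,0)\le\lambda(A,1)$, then $\lambda$ is not optimal in the problem with arms $A,B,B$.*

**Proof:** Playing $A$ changes no index, so staying on $A$ forever is an index strategy. It is worth 0. Playing each copy of $B$ once and then returning to $A$ for good is worth

$$\rho^2c+\rho\cdot\rho^2c-\rho^2c=\rho^3c>0. \qquad ◇$$

One of the two claims applies to every index, so the theorem is proved.[^2]

## 4 Variations on the Example

Throughout this section $\rho\in(0,1)$, and $c>0$ except in Section 4.4.

### 4.1 No Arm Initially in Use

Replace $A$, in both problems, by an arm that pays $K>0$ on its first play and thereafter behaves like $A$. Begin with no arm in use. Apart from this bonus, payoffs are bounded in absolute value by some $M$ independent of $K$.

A strategy that starts on the new arm is worth at least $K-M/(1-\rho)$, and any other is worth at most $\rho K+M/(1-\rho)$. For $K>2M/(1-\rho)^2$, the strategies of an optimal index must therefore start on the new arm. They then face the problems of Section 3 in period 1, and must continue optimally because $\rho>0$. Claims 1 and 2 rule this out, with $\lambda(A,1)$ read as the index of the new arm after its first play.

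### 4.2 Arms with Learning

Banks and Sundaram use arms whose reward is an unknown constant, revealed by one play. The proof works within this class too. Put

$$q=\rho/2,\qquad h=(1-\rho)(3+2q^2)c.$$

Let $B$ pay either $h$ forever or $-c$ forever, with equal probabilities and independently across copies. Call it spent once it is known to pay $-c$.

Consider a strategy that switches to a fresh $B$ now and has continuation worth $w$ if that arm becomes spent. Since no payoff exceeds $h$, its worth is at most

$$
-c+\frac12\cdot\frac{h}{1-\rho}+\frac12(-c+\rho w)\;=\;q^2c+qw, \tag{4.1}
$$

with equality if it stays forever on an arm found to pay $h$. The deterministic $B$ gives the same expression $q^2c+qw$, with $q=\rho$.

Claims 1 and 2 now hold as before. In Claim 1 we have $w\le -c$, so the worth is at most $q^2c-qc<0$. In Claim 2, try the copies in turn, keep the first that pays $h$, and return to $A$ if neither does. This is worth $q^2c+q(q^2c-qc)=q^3c>0$.

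### 4.3 Two Arms

With both kinds of start allowed, no index is optimal even on two-armed problems of constant cost $c$. Suppose that $\lambda$ were. Take either version of $B$, with its value of $q$. Let $S$ pay the constant reward $(1-\rho)(1+q^2)c$, which is less than $h$ in the learning version. Switching to $S$ for good is worth $q^2c>0$.

With arms $A,S$ and $A$ in use, staying on $A$ forever is therefore not optimal. Hence $\lambda(S,0)>\lambda(A,1)$.

Next take arms $B,S$ with neither in use, and charge $c$ for the first choice. The best continuation from a spent $B$ is to switch to $S$ for good. By (4.1), entering a fresh $B$ and continuing optimally is worth $q^2c+q^3c$. This is less than $(1+q^2)c$, the worth of remaining on $S$ once there. A strategy that starts on $S$ thus does best never to leave, and is worth at most $q^2c$. Starting on $B$ is strictly better, so $\lambda(B,0)>\lambda(S,0)$.

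It follows that $\lambda(B,0)>\lambda(A,1)$, and Claim 1 gives a two-armed problem in which $\lambda$ fails.

### 4.4 Negative Costs

Duplication also works when each switch earns a subsidy $g=-c>0$. Redefine the arms as

$$
A:\quad a,\ -2g,\ -2g,\ \ldots \qquad\qquad B:\quad 0,\ 0,\ 0,\ \ldots
$$

where $g<(1-\rho)a<(1+\rho^2)g$. Begin with $A$ in use and in its initial state, and suppose that $\lambda$ is optimal.

With arms $A,B$, a strategy that plays $A$ first is worth at most $a+\rho g$. Indeed, its period-1 payoff is at most $g$, and every later positive payoff equals $g$ and directly follows a payoff of at most $-g$. The sequence $B,A,B,B,\ldots$ is worth $g+\rho(a+g)+\rho^2g$, which exceeds this bound by $(1+\rho^2)g-(1-\rho)a>0$. Hence $\lambda(B,0)>\lambda(A,1)$.

With arms $A,B,B$, an index strategy therefore plays a copy of $B$ first, and is worth at most $g/(1-\rho)+\rho a$. Playing $A$ once and then alternating between the copies is worth $a+\rho g/(1-\rho)$, which exceeds this bound by $(1-\rho)a-g>0$. This is a contradiction.

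The theorem thus holds for every $\rho\in(0,1)$ and every $c\ne0$, and the device of Section 4.1 applies for either sign. Neither restriction can be dropped. The Gittins index is optimal when $c=0$, and the current payoff $r_i(x_i)-c(1-s_i)$ is an optimal index when $\rho=0$.

[^1]: Our descriptions of the original proof refer to the 1993 working paper.

[^2]: Breaking ties by a fixed priority would not help. In the problem $A,B,B$, suppose $A$ is in use and exactly one copy is fresh. The only possible positive payoff, $\rho^2c$, is directly followed by a payoff of at most $-c$, so staying on $A$ is uniquely optimal. An optimal ranking must therefore place $A$ in use above each fresh copy. It then stays on $A$ when both copies are fresh, which is not optimal by the calculation in Claim 2.
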